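# A Short Proof for Entangled Single-Sample Gaussians

Claude

*Autonomous unpublished manuscript*

**Abstract**

We are given one sample from each of $n$ Gaussians with a common mean and unknown standard deviations $\sigma_1\le\dots\le\sigma_n$. Chierichetti, Dasgupta, Kumar, and Lattanzi showed that a combination of the median and the shortest gap estimates the mean with expected error $\tilde O(\sqrt n\,\sigma_{\log n})$, provided $\sigma_n/\sigma_1$ is polynomially bounded. We give a short proof of this theorem, for the same algorithm. Its main step is a union bound in which the variances do not appear. The same step shows that a weighted shortest gap has expected error $O(\sqrt{n/\log n}\;\sigma_{\log n})$, with no assumption on the variances.

## 1 Introduction

Suppose that $n$ people each rate the same item once. Every rating is the true quality $\mu$ plus Gaussian noise, but the noise level varies from person to person, and we are not told whom to trust. If only a handful of the raters are accurate, how well can we recover $\mu$?

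Chierichetti, Dasgupta, Kumar, and Lattanzi [1] introduced this question as a model of crowdsourcing. Their algorithm keeps about $\sqrt{n\log n}$ central ratings and looks among them for the tightest group of $\log n$. Their main theorem [1, Theorem 4.2] bounds its expected error by $\tilde O(\sqrt n\,\sigma_{\log n})$. The proof divides the raters by a variance threshold, estimates the chance that the noisy ones cluster when conditioned to lie in an interval, and splits into cases according to the spread of the central ratings.

Several other routes to bounds of this kind have been found since. Pensia, Jog, and Loh [10], who report technical gaps in the proofs of [1], analyze a similar hybrid estimator through a VC-type concentration inequality for non-identically distributed data. Devroye, Lattanzi, Lugosi, and Zhivotovskiy [3] obtain an adaptive estimator from VC-type bounds and a moment inequality for order statistics. Compton and Valiant [2] use tests at many scales to match, up to logarithms, the lower bounds of Liang and Yuan [8]. Han, Shetty, and Shkrob [5] reach the same rates by maximum likelihood, using entropy bounds for Gaussian scale mixtures. These works go well beyond [1] when accurate raters are plentiful. As proofs of the original theorem, however, they have two drawbacks:

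(i) They need uniform control of the sample over a class of intervals or densities.

(ii) They need $C\log n$ accurate raters for a large constant $C$, or more. This matters because $\sigma_{C\log n}$ can be polynomially larger than $\sigma_{\log n}$.

**Main results.** We prove the theorem of [1] with its original algorithm, loss, and index $\log n$ (Theorem 4.1). The idea is to fix a sample $x$ and reveal which other samples fall between $\mu$ and $x$. Whatever its variance, each of them lies in the last $\epsilon$ fraction of that interval with probability at most $\epsilon$ (Lemma 3.1). It follows that a group of $\log n$ samples, separated from $\mu$ by about $w$ samples, lies within $w$ times its own length of $\mu$. The median step supplies $w\approx\sqrt{n\log n}$, and the theorem follows. There is no variance threshold and no uniform convergence, and the only concentration inequality used is the one for fair coins.

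The proof is complete at the end of Section 4.1. Section 4.2 gives two further uses of the lemma. Theorem 4.2 proves the bound $\min_{2\le k\le\log n}\tilde O(n^{k/(2k-2)}\sigma_k)$, which is the form in which [2] quotes the result of [1]. Theorem 4.3 removes both the logarithmic overhead and the assumption on $\sigma_n/\sigma_1$. We do not revisit the lower bounds or the multi-item results of [1].

The median step and its analysis are essentially those of [1]. Lemma 3.1 has classical relatives for identically distributed data. Its case $r=k-1$ corresponds to Lanke's confidence interval for a mode [7] (see [9]), and Dümbgen and Walther [4] compare the points between two order statistics of a monotone density with uniform points. In the present model, the principle that a short, heavy interval must be near $\mu$ appears for expected counts in [10, Lemma 1]. Our contribution is to apply this principle conditionally, to the observed counts, where unequal variances cost nothing.

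## 2 Preliminaries

Let $x_i\sim N(\mu,\sigma_i^2)$, $1\le i\le n$, be independent, with $0<\sigma_1\le\dots\le\sigma_n$. An algorithm sees only the unordered set of samples. If it outputs $\hat\mu$, its *loss* is $E|\hat\mu-\mu|$. Except in Theorem 4.3, we assume as in [1] that $\sigma_n\le n^c\sigma_1$ for a constant $c\ge1$. We take $n$ to be large, and hidden constants depend only on $c$. Logarithms are natural, $\tilde O$ hides powers of $\log n$, and $\sigma_{\log n}$ means $\sigma_{\lfloor\log n\rfloor}$.

All the sets we compute move with the data under translation, so **we take $\mu=0$ in the analysis**. Almost surely the $|x_i|$ are distinct and nonzero. For a set $T$ of samples, its *length* is $\ell(T)=\max T-\min T$, and its *outermost point* is the one of largest absolute value. The *rank* $r_i$ is the number of samples strictly between $0$ and $x_i$.

Let $M_k=\max_{i\le k}|x_i|$. The $k$ samples nearest to $0$ lie in $[-M_k,M_k]$, and
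$$E[M_k^2]\le\sum_{i\le k}E[x_i^2]\le k\sigma_k^2. \tag{2.1}$$

Let $B$ be the number of negative samples. It is distributed as the number of heads in $n$ fair coin tosses, so Hoeffding's inequality [6] gives
$$\Pr\big[\,|B-n/2|>t\,\big]\le 2e^{-2t^2/n}\qquad(t>0). \tag{2.2}$$

## 3 Warm-up: the shortest gap

We first ask how far from the mean a tight group of samples can be. Fix an integer $k\ge2$.

**DEFINITION 1. ($k$-SHORTEST GAP ALGORITHM)** *From a given set of samples, return $k$ that form a set of minimum length.*

For $0<\epsilon\le1$, call $x_i$ *$(k,\epsilon)$-crowded* if at least $k-1$ samples lie strictly between $(1-\epsilon)x_i$ and $x_i$. If $x_i$ is the outermost point of a set $T$ of $k$ samples, then
$$\ell(T)<\epsilon|x_i|\quad\Longrightarrow\quad x_i\text{ is }(k,\epsilon)\text{-crowded}, \tag{3.1}$$
as the other points of $T$ witness.

**LEMMA 3.1.** *For all $i$, all $0\le r<n$, and all $0<\epsilon\le1$,*
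$$\Pr\big[x_i\text{ is }(k,\epsilon)\text{-crowded}\ \big|\ r_i=r\big]\le\binom r{k-1}\epsilon^{k-1}\le\frac{(r\epsilon)^{k-1}}{(k-1)!}.$$

*Proof.* Condition further on the value $x_i=x$, say $x>0$, and on the set $J=\{j:0<x_j<x\}$, which has size $r$. This restricts each sample separately, so the samples remain independent. For $j\in J$, the conditional density of $x_j$ is decreasing on $(0,x)$, so $x_j>(1-\epsilon)x$ with probability at most $\epsilon$. Take a union bound over the subsets of $J$ of size $k-1$. ■

**COROLLARY 3.1.** *Let $w\ge1$. With probability at least $1-n/(k-1)!$, every set $T$ of $k$ samples of rank at most $w$ is contained in $[-w\ell(T),\,w\ell(T)]$.*

*Proof.* By Lemma 3.1, each $x_i$ has probability at most $1/(k-1)!$ of being $(k,1/w)$-crowded and having rank at most $w$. If this happens for no $i$, then (3.1) gives the claim. ■

For $k=\lfloor\log n\rfloor$ we have $(k-1)!=n^{\Theta(\log\log n)}$, so the failure probability is smaller than any inverse polynomial. Taking $w=n$ shows that the $k$-Shortest Gap of the whole sample is very likely to lie within $2nM_k$ of the mean. To improve the factor $n$, it suffices to search among samples of small rank.

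## 4 Single item

### 4.1 The algorithm

Ranks are not observable, since they depend on the mean. However, samples near the median have small rank.

**DEFINITION 2. ($w$-MEDIAN ALGORITHM)** *Discard the $q$ smallest and the $q$ largest samples, where $q=\lceil(n-w)/2\rceil$, and return the rest.*

From now on let $w=4\sqrt{cn\log n}$, and let $S$ be the output of the $w$-Median algorithm, so that $|S|\le w$. Let $A$ be the event $|B-n/2|\le w/4$. By (2.2), $\Pr[A]\ge1-2n^{-2c}$.

**LEMMA 4.1.** *Let $2\le k\le\log n$. On the event $A$,*

*(a) $\min S<0<\max S$, and every sample in $S$ has rank at most $w-1$;*

*(b) the $k$-Shortest Gap of $S$ has length at most $2M_k$.*

*Proof.* Each side of $0$ has at least $n/2-w/4\ge q+k$ samples, so the $k$ innermost samples on each side belong to $S$. Since $S$ is consecutive in sorted order, it contains every sample between $0$ and any of its members, which gives (a). It also contains the $k$ samples nearest to $0$, which gives (b). ■

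Here is the algorithm of [1]. It runs in $O(n\log n)$ time by sorting. (We use the value of $w$ in the statement of their Theorem 4.2; their pseudocode has a different constant.)

> **Algorithm** *(unknown variances)*
>
> **Input:** The $n$ samples.
> **Output:** An estimate $\hat\mu$.
>
> 1. Let $S$ be the $w$-Median of the samples.
> 2. Let $T$ be the $k$-Shortest Gap of $S$, for $k=\lfloor\log n\rfloor$.
> 3. If $\ell(S)<\sqrt n\,\log^4 n\cdot\ell(T)$, return any point of $S$. Otherwise return any point of $T$.

**THEOREM 4.1.** *This algorithm has loss $\tilde O(\sqrt n\,\sigma_{\log n})$.*

*Proof.* Let $G$ be the event that both $A$ and the conclusion of Corollary 3.1 hold. Its complement $\bar G$ has probability at most $2n^{-2c}+n/(k-1)!\le3n^{-2c}$.

Suppose $G$ holds. By Lemma 4.1(a), every point of $S$ is within $\ell(S)$ of $0$, and Corollary 3.1 applies to $T$, so every point of $T$ is within $w\ell(T)$ of $0$. Since $w\le\sqrt n\log^4n$, either branch of Step 3 gives
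$$|\hat\mu|\le\sqrt n\,\log^4n\cdot\ell(T)\le2\sqrt n\,\log^4n\cdot M_k,$$
where the last step is Lemma 4.1(b).

On $\bar G$ we still have $|\hat\mu|\le M_n$. By Cauchy–Schwarz and (2.1),
$$E\big[|\hat\mu|\mathbf 1_{\bar G}\big]\le\sqrt{n\sigma_n^2\Pr[\bar G]}=O(\sqrt n\,\sigma_1). \tag{4.1}$$
Finally $E[M_k]\le\sqrt k\,\sigma_k$ by (2.1), so the loss is $O(\sqrt n\,\log^{9/2}n\cdot\sigma_k)$. ■

The proof also shows that the test in Step 3 is unnecessary: always returning a point of $T$ gives loss $O(\sqrt n\,\log n\cdot\sigma_{\log n})$.

### 4.2 Two refinements

If there are fewer than $\log n$ accurate raters, we can let the data choose $k$.

**DEFINITION 3. (BEST GAP ALGORITHM)** *For $2\le k\le\log n$, let $T_k$ be the $k$-Shortest Gap of $S$. Choose $k$ to minimize $w^{k/(k-1)}\ell(T_k)$, and return any point of that $T_k$.*

**THEOREM 4.2.** *The Best Gap algorithm has loss $\min_{2\le k\le\log n}\tilde O(n^{k/(2k-2)}\sigma_k)$.*

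*Proof.* Define $Q$ by $|\hat\mu|=Q\min_k w^{k/(k-1)}\ell(T_k)$. Fix $t\ge1$ and put $\epsilon_k=t^{-1}w^{-k/(k-1)}$. If $A$ holds and $Q>t$, then by (3.1) and Lemma 4.1(a), some sample of rank at most $w-1$ is $(k,\epsilon_k)$-crowded for some $k$. Each rank occurs at most twice, so $\sum_i\Pr[r_i\le w-1]\le2w$. Lemma 3.1 therefore gives
$$\Pr[A\text{ and }Q>t]\le\sum_{k\ge2}2w\,\frac{(w\epsilon_k)^{k-1}}{(k-1)!}=\sum_{k\ge2}\frac{2}{t^{k-1}(k-1)!}\le\frac4t .$$

Now let $G$ be the event that $A$ holds, $Q\le n^{2c}$, and $|x_i|\le\sigma_i\log n$ for all $i$. The last condition fails with probability at most $2ne^{-(\log n)^2/2}$. Hence $\Pr[\bar G]=O(n^{-2c})$, and (4.1) holds again. Integrating the tail bound up to $n^{2c}$ gives $E[Q\mathbf 1_G]\le1+8c\log n$. On $G$, Lemma 4.1(b) gives
$$|\hat\mu|\le2Q\,w^{k/(k-1)}\sigma_k\log n\qquad\text{for every }2\le k\le\log n.$$
Since $w^{k/(k-1)}\le16c\,n^{k/(2k-2)}\log n$, the theorem follows. ■

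Both algorithms so far need some bound on $\sigma_n/\sigma_1$. Indeed, let the first $\lfloor\log n\rfloor$ standard deviations be $1$ and the rest be $L$. With a positive probability independent of $L$, all the noisy samples exceed $L$, and then so does all of $S$. The loss is therefore unbounded as $L\to\infty$. The remedy is to penalize samples far from the median instead of discarding them.

**DEFINITION 4. (WEIGHTED GAP ALGORITHM)** *Sort the samples as $y_1<\dots<y_n$, and let $k=\lfloor\log n\rfloor$. For $1\le a\le n-k+1$, put*
$$\ell_a=y_{a+k-1}-y_a,\qquad v_a=\sqrt n+|a-n/2|.$$
*Return $y_a$ for an index $a$ that minimizes $v_a\ell_a$.*

**THEOREM 4.3.** *For arbitrary $0<\sigma_1\le\dots\le\sigma_n$, the Weighted Gap algorithm has loss $O(\sqrt{n/\log n}\;\sigma_{\log n})$, with an absolute hidden constant.*

*Proof.* Let $a$ be the chosen index, and let $x_i$ be the outermost point of $\{y_a,\dots,y_{a+k-1}\}$. Define $R$ by $|x_i|=R\,(r_i+k)\,\ell_a/k$. If $R>t\ge1$, then by (3.1) some sample $x_j$ is $(k,\epsilon)$-crowded for $\epsilon=k/(t(r_j+k))$. Lemma 3.1 conditions on the rank, so it allows this choice of $\epsilon$, and
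$$\Pr[R>t]\le n\,\frac{(k/t)^{k-1}}{(k-1)!}\le n\Big(\frac et\Big)^{k-1}\le\Big(\frac{e^3}{t}\Big)^{k-1}.$$
The last step uses $n\le e^{k+1}\le e^{2(k-1)}$. Since $k\ge4$, it follows that $E[R^2]=O(1)$.

Let $Z=1+|B-n/2|/\sqrt n$. The rank of $y_j$ is at most $|j-B|$, and $2k\le\sqrt n$, so
$$r_i+k\le|a-B|+2k\le Zv_a .$$
The $k$ samples nearest to $0$ are $y_b,\dots,y_{b+k-1}$ for some $b$ with $|b-B|\le k$. For this index, $\ell_b\le2M_k$ and $v_b\le2Z\sqrt n$. By the choice of $a$,
$$|\hat\mu|\le|x_i|\le\frac{RZ\,v_a\ell_a}{k}\le\frac{RZ\,v_b\ell_b}{k}\le\frac{4\sqrt n}{k}\,RZ^2M_k .$$

The variable $Z$ depends only on the signs of the samples, and $M_k$ only on their absolute values, so the two are independent. Also $E[Z^4]=O(1)$ by (2.2). Cauchy–Schwarz and (2.1) now give
$$E|\hat\mu|\le\frac{4\sqrt n}{k}\sqrt{E[R^2]\,E[Z^4]\,E[M_k^2]}=O\big(\sqrt{n/k}\;\sigma_k\big).\qquad■$$
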